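# A SQUARE-ROOT LAW FOR TUNING LASSO-TYPE ESTIMATORS BY BIC IN HIGH-DIMENSIONAL LINEAR AND ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** High-dimensional information criteria usually charge order $\log p$ for each selected covariate. We show that the relevant order is $\sqrt{\log p}$ when the criterion is evaluated at the lasso fit itself. Suppose the errors are independent with smooth, light-tailed densities, and the penalty weights are nonrandom. For every design, a group lasso fit with $k$ nonzero groups of size $K$ overfits by at most order $Kk+\sqrt{k\log p}$, plus an iterated logarithm, simultaneously over the whole path. For normal errors, we construct standardized lasso designs that attain the square-root term. Consider next the ordinary BIC, with the model dimension capped at a small fraction of $n$. For a fixed number of strong signals, under irrepresentable and identifiability conditions, it tunes the lasso consistently when $\log p\le c(\log n)^2$. It can fail under pure noise when $\log p\ge C(\log n)^2$. It nevertheless satisfies an oracle inequality for every design, with $\log p$ up to a small multiple of $n$. Under sparse Riesz and approximation conditions, this gives rates for the BIC-tuned initial estimator in additive models, a question left open by Lian, Liang and Ruppert (2015).

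*Key words and phrases:* Degrees of freedom, double penalization, extended BIC, group lasso, minimal penalty, oracle inequality, selection consistency.

## 1. Introduction

Suppose that the responses follow an additive model (Hastie and Tibshirani (1990)),

$$Y_i=\alpha+\sum_{j=1}^p f_j(X_{ij})+\epsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

in which $p$ may far exceed $n$ and most of the $f_j$ vanish. Lian, Liang and Ruppert (2015) sort the components into zero, linear and nonlinear ones in two steps. A group lasso on $K$ spline coefficients per component supplies weights, and a doubly penalized fit then determines the structure. They prove that an extended BIC (eBIC) tunes the second step consistently. For the first step their simulations favor the ordinary BIC, and they point out that they have no guarantee there for either criterion.

Existing theory suggests that the ordinary BIC should be unreliable. With $k$ of $p$ irrelevant covariates, least squares can lower the residual sum of squares by order $k\log p$. This is why high-dimensional criteria contain a multiple of $k\log p$. A lasso fit is shrunk, however, and the criterion searches only along a curve of such fits. The question is how far that search can overfit. It is delicate because the lasso path can have exponentially many segments (Mairal and Yu (2012)), and a criterion can exploit a single very short segment on which the fit happens to be sparse.

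In this paper we show that, for the lasso with normal errors, the answer for the worst design is of order

$$k+\sqrt{k\log p}. \tag{1.2}$$

The upper bound places no condition on the design. It extends to block penalties with nonrandom weights, to a class of smooth light-tailed errors and, with a logarithmic remainder, to convex penalties with several tuning parameters. The lower bound holds with standardized covariates, for $k\ge2$ and $n$ at least of order (1.2).

Two consequences follow when the model dimension is capped at a small fraction of $n$. First, in the setting of Theorem 5, which has a fixed number of strong signals and an irrepresentable condition, the smallest penalty per covariate that guarantees consistent selection is of order $\sqrt{\log p}$. The boundary for the ordinary BIC is therefore $\log p\asymp(\log n)^2$, beyond every polynomial growth of $p$. Second, the damage past this boundary is limited. Up to $\log p$ of order $n$, the search adds only order $\log p/\log n$ to an oracle inequality for the total squared error.

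The remainder of the paper is arranged as follows. Section 2.1 reviews related work, and Section 2.2 gives the upper and lower bounds. Section 2.3 treats tuning, and Section 2.4 the initial estimator in (1.1). Section 3 has two examples on the limits of the results, and Section 4 concludes. Proofs are in the Appendix.

## 2. Information Criteria along Penalized Paths

### 2.1. Related proposals

Zou, Hastie and Tibshirani (2007) proposed tuning the lasso (Tibshirani (1996)) by BIC, with the number of nonzero coefficients as degrees of freedom. Chen and Chen (2008), Wang, Li and Leng (2009) and Fan and Tang (2013) enlarge the penalty to accommodate growing $p$. For normal responses, the sufficient condition of Fan and Tang is a penalty per covariate of larger order than $\log p$. They state a smaller order for bounded responses under restrictions on the design, a case outside our assumptions.

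The usual argument bounds the residual sum of squares of a penalized fit from below by that of least squares on the same support. It thus inherits the minimal penalties of subset selection (Birgé and Massart (2007)) and cannot give (1.2).

That shrinkage offsets selection is known from the degrees of freedom of the lasso and from the covariance test of Lockhart et al. (2014). The work closest to our upper bound is Bellec and Zhang (2021). They obtain the variance of the error in Stein's formula, bound the variance of the lasso model size at a fixed tuning parameter, and study selection among finitely many estimators. Our concern is a continuum of tuning parameters, where the model size at a fixed value says little about its minimum nearby.

For additive models, Huang, Horowitz and Wei (2010) derive rates for the group lasso at a theoretically specified tuning parameter. Those are the rates invoked by Lian, Liang and Ruppert (2015).

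### 2.2. Overfitting along the path

We condition on the covariates and write $Y=\mu+\epsilon$, where $\mu\in R^n$ is arbitrary. Let $Z=(Z_1,\ldots,Z_p)$, $p\ge2$, have arbitrary $n\times K$ blocks. Consider

$$\min_b\ \frac12\|Y-Zb\|^2+\lambda\sum_{j=1}^p\Omega_j(b_j). \tag{2.1}$$

Each $\Omega_j$ is a nonrandom, finite, convex and positively homogeneous function that is positive away from zero. We assume $\Omega_j(-u)\le\omega\Omega_j(u)$ for some $\omega\ge1$. Norms have $\omega=1$. Examples are the lasso, with $K=1$, and the group lasso, with $\Omega_j(u)=\|u\|_{A_j}=(u^TA_ju)^{1/2}$ and $A_j$ positive definite. Write $k(b)$ for the number of nonzero blocks and $\mathrm{RSS}(b)=\|Y-Zb\|^2$.

**(c1)** The errors are independent with mean zero and have positive, twice continuously differentiable densities $\varphi_i$. For some $\sigma>0$ and $\kappa\ge1$, and all $x$,

$$\int_x^\infty u\varphi_i(u)\,du\le\sigma^2\varphi_i(x),\qquad |(\log\varphi_i)''(x)|\le\kappa/\sigma^2 .$$

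The $N(0,\sigma^2)$ law satisfies (c1) with $\kappa=1$. For suitable constants, so does the sum of a centered normal variable and an independent, bounded, centered variable. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$. Put

$$\ell=\log\log(16+\omega pK+\|\mu\|/\sigma).$$

**Theorem 1** (Upper bound). *Assume* (c1) *and let $t\ge1$. With probability at least $1-Ce^{-t}$, every solution $b$ of* (2.1)*, for every $\lambda>0$, satisfies*

$$\mathrm{RSS}(b)\ge\|\epsilon\|^2+\frac12\|Zb-\mu\|^2-C\sigma^2\Big\{Kk(b)+\sqrt{k(b)\log p}+\ell+t\Big\}. \tag{2.2}$$

The square root comes from a balance. Approximate the path by a grid of roughly $e^L$ values of $\lambda$. At a grid value, overfitting is at most of order $L$ plus the divergence of the fit. We show that a fit lying within about $e^{-L}$ of a model with $k$ blocks has divergence at most of order $Kk+(k\log p)/L$, with high probability. The two costs are equal at $L=\sqrt{k\log p}$.

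The argument also applies to $q$ tuning parameters. Let $\Phi_1,\ldots,\Phi_q$ be nonrandom, finite, nonnegative convex functions that vanish at zero and whose sum tends to infinity with $\|b\|$. For $T\ge e$, consider

$$\min_b\ \frac12\|Y-Zb\|^2+\sum_{l=1}^q\lambda_l\Phi_l(b),\qquad \lambda\in[1/T,T]^q. \tag{2.3}$$

**Theorem 2** (Several penalties). *Assume* (c1) *and let $t\ge1$. For each $k\ge0$, let $\mathcal V_k$ be a nonrandom family of at most $(2p)^k$ subspaces of $R^n$. With probability at least $1-Ce^{-t}$, whenever $b$ solves* (2.3) *and $Zb\in V\in\mathcal V_k$,*

$$\mathrm{RSS}(b)\ge\|\epsilon\|^2+\frac12\|Zb-\mu\|^2-C\sigma^2\Big\{\dim V+\sqrt{qk\log p}+t+q\log\big(n+\|\mu\|/\sigma+\log T+t\big)\Big\}.$$

The double penalty of Lian, Liang and Ruppert (2015), with nonrandom positive weights, is the case

$$\Phi_1(b)=n\sum_jw_{1j}\|b_j\|_{A_j},\qquad \Phi_2(b)=n\sum_jw_{2j}\|b_j\|_{D_j}, \tag{2.4}$$

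where $\|b_j\|_{D_j}=0$ exactly when the $j$th spline is linear. Here $\mathcal V_k$ lists the ways to choose $k$ components and declare each linear or nonlinear. A fit with $d_1$ nonlinear and $d_2$ linear components has $k=d_1+d_2$ and $\dim V\le d_1K+d_2$.

**Theorem 3** (Lower bound). *Let $Y\sim N(0,\sigma^2I_n)$, and let $k,g$ be positive integers with $2kg<n$ and $72kg^2\le\log p$. There is an $n\times p$ design with unit-length columns and rank at most $2kg+1$ that has the following property. With probability at least $1-Ce^{-ckg}$, there is a $\lambda>0$ at which every lasso solution $b$ satisfies*

$$k(b)\le2k,\qquad \mathrm{RSS}(b)\le\|Y\|^2-kg\sigma^2 .$$

If $k\le(\log p)/72$ and $n\ge\sqrt{k\log p}$, the largest permitted $g$ gives $kg\ge\sqrt{k\log p}/17$. The square-root term in (2.2) therefore cannot be improved. For larger $k$ the term $Kk$ is of at least the same order. It is attained by $Kk\le n$ orthonormal columns as $\lambda\to0$.

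### 2.3. Tuning parameters selection

The *candidates* are either the solutions of (2.1) for all $\lambda>0$, or those of (2.3) with the penalties (2.4). Set $\dim(b)=Kk(b)$ in the first case and $\dim(b)=d_1K+d_2$ in the second. We allow $K$ to range over a finite set $\mathcal K$, with the design and penalties depending on $K$. Consider

$$\mathrm{IC}(b)=n\log\mathrm{RSS}(b)+\mathrm{pen}(b),\qquad a\dim(b)\le\mathrm{pen}(b)\le2a\dim(b). \tag{2.5}$$

No knowledge of $\sigma$ is needed. For $K\le\sqrt n$, the BIC of Lian, Liang and Ruppert (2015) has this form with $a=\frac12\log n$, and their eBIC with $a=\frac12\log n+\log p$.

Criteria of this form degenerate at interpolating fits (Homrighausen and McDonald (2018)), so we keep only candidates with $\dim(b)\le D_{\max}$. Let $\hat b$ be any of these whose criterion is within 1 of the infimum. For $t\ge1$, let

$$\zeta=t+\log|\mathcal K|+\max_{K\in\mathcal K}\ell\quad\text{or}\quad \zeta=t+\log|\mathcal K|+\log(n+\|\mu\|/\sigma+\log T)$$

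in the two cases, respectively. Finally, put $\mathcal E(b)=\|Zb-\mu\|^2/\sigma^2+a\dim(b)$.

**Theorem 4** (Oracle inequality). *Assume* (c1)*. There are positive constants $a_0$ and $c_0$, depending only on $\kappa$, such that the following holds if $a\ge a_0$, $D_{\max}\le c_0n$ and $\log p+\zeta\le c_0n$. Fix nonrandom values of $K$ and of the tuning parameters. With probability at least $1-Ce^{-t}$,*

$$\mathcal E(\hat b)\le C\Big\{\mathcal E(b^\circ)+\frac{\log p}{a}+\zeta\Big\} \tag{2.6}$$

*for every solution $b^\circ$ at those values with $\dim(b^\circ)\le D_{\max}$ and $\mathcal E(b^\circ)\le n$.*

We turn to exact selection by the lasso, with unit-length columns and $\mathrm{pen}(b)=ak(b)$. Let $\mu=Z\beta$, where the support $S$ of $\beta$ has fixed size $s\ge0$. For a fixed $\gamma\in(0,1]$, we use these conditions.

**(c2)** $\|Zb\|\ge\gamma\|b_S\|$ for every $b$ with at most $\sqrt{\log p}$ nonzero entries outside $S$.

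**(c3)** $|Z_j^Tv|\le1-\gamma$ for $j\notin S$, where $v=Z_S(Z_S^TZ_S)^{-1}\mathrm{sign}(\beta_S)$.

**(c4)** $p\to\infty$, $a+\log p=o(n)$, $\ell=O(\log p)$, $\max(s,2)\le D_{\max}\le c_0n$, and $\min_{j\in S}\beta_j^2/\{\sigma^2(a+\log p)\}\to\infty$.

Condition (c3) is the irrepresentable condition of Zhao and Yu (2006). The irrelevant covariates may be arbitrarily collinear with one another. When $s=0$, conditions (c2), (c3) and the last part of (c4) are void.

**Theorem 5** (Minimal penalty).

(i) *Under* (c1)–(c4)*, there is a constant $C_0=C_0(\kappa,\gamma,s)$ such that $a\ge C_0\sqrt{\log p}$ implies $P\{\mathrm{sign}(\hat b)=\mathrm{sign}(\beta)\}\to1$.*

(ii) *Let the errors be $N(0,\sigma^2)$, let $\beta=0$, and assume* (c4)*. There are designs with unit-length columns for which $0\le a\le\sqrt{\log p}/25$ implies $P(\hat b=0)\to0$.*

For the ordinary BIC, $a=\log n$. Part (i) applies when $\log p\le(\log n)^2/C_0^2$, and part (ii) when $\log p\ge625(\log n)^2$.

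### 2.4. Initial estimator in the additive model

Return to (1.1). Suppose the nonzero components are uniformly bounded and are indexed by a set $S$ of size $s\ge1$, which may grow. For $K\in\mathcal K\subset\{1,\ldots,n\}$, let $Z_j$ contain $K$ centered spline basis functions evaluated at the $j$th covariate. Center the response, let $\mu$ be the centered mean vector, and take $\Omega_j=\|\cdot\|_{A_j}$. We require the following at one value $K_0\in\mathcal K$, which need not be known.

**(c5)** Some $b^0$ supported on $S$ satisfies $\|\mu-Zb^0\|^2=O(nsK_0^{-2d})$, for a fixed $d>0$.

**(c6)** For fixed $c_*,c^*>0$, and every $b$ with $k(b)\le M_0s$,

$$c_*\sum_j\|b_j\|_{A_j}^2\le\frac{\|Zb\|^2}{n}\le c^*\sum_j\|b_j\|_{A_j}^2,$$

where $M_0=2+4c^*(2+1.5c_*^{-1/2})^2$.

For bounded $s$, (c5) is the usual spline approximation bound for smoothness $d$. Condition (c6) is a group version of the sparse Riesz condition of Zhang and Huang (2008). Put

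$$r_n^2=s\Big(K_0^{-2d}+\frac{aK_0+\log p}{n}\Big).$$

**Theorem 6** (Convergence rates). *Assume* (c1) *with fixed $\sigma$ and $\kappa$,* (c5) *and* (c6)*. Let $p\to\infty$, $r_n\to0$, $a\ge a_0$ and $M_0sK_0\le D_{\max}\le c_0n$. Choose $(\lambda,K)$ by* (2.5)*. There is a constant $C_1$ such that, with probability approaching* 1,

$$\|Z\hat b-\mu\|^2+a\dim(\hat b)\le C_1nr_n^2 .$$

*If also $\mathcal K=\{K_0\}$, and the lower bound in* (c6) *holds for $k(b)\le s+C_1nr_n^2/(aK_0)$, then $\sum_j\|\hat b_j-b_j^0\|_{A_j}^2=O_p(r_n^2)$.*

The theorem covers both BIC and eBIC. In the setting of its second assertion, all of $S$ is retained with probability approaching 1 if $\min_{j\in S}\|b_j^0\|_{A_j}/r_n\to\infty$. This matters because a component dropped in the first step cannot return in the second.

If the conditions hold at $K_0\asymp(n/a)^{1/(2d+1)}$, then $r_n^2\asymp s(a/n)^{2d/(2d+1)}+s\log p/n$, without knowledge of $d$, $s$ or $\sigma$. For a large constant $a$, and $\log(p/s)\asymp\log p$, this is the order of the minimax rate of Raskutti, Wainwright and Yu (2012). The bound for the ordinary BIC loses a power of $\log n$ in the first term and nothing in the second.

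## 3. Examples

### 3.1. The remainder in the oracle inequality

The term $(\log p)/a$ in (2.6) is needed. Take the lasso with $Y\sim N(0,I_n)$, $\mathrm{pen}(b)=ak(b)$, $a\ge1$, $p\to\infty$ and $\log p=o(n)$. Set $g=\lceil3a\rceil$ and $k=\lfloor\log p/(72g^2)\rfloor$, and suppose $1\le k\le D_{\max}/2$. Then $kg\to\infty$ and $kg=o(n)$.

On the design of Theorem 3, the following hold with probability approaching 1. Some candidate has $\mathrm{IC}(b)-\mathrm{IC}(0)\le-0.9kg+2ak\le-0.23kg$. Hence $\|Y\|^2-\mathrm{RSS}(\hat b)\ge0.1kg$. The left side is at most $2\|P_WY\|\,\|Z\hat b\|$, where $P_W$ projects onto the column space, and $\|P_WY\|^2\le3kg$. So $\|Z\hat b\|^2\ge c(\log p)/a$, although the zero fit is on the path and has no error.

### 3.2. Discrete errors

Light tails alone do not give the square-root law. Let $\mu=0$, let the errors be independent random signs, and let $m=\lfloor\log_2p\rfloor\le n$. Take as columns the $2^{m-1}$ vectors $m^{-1/2}(1,\pm1,\ldots,\pm1,0,\ldots,0)^T$ with $m$ nonzero entries. One of them is proportional to $(Y_1,\ldots,Y_m,0,\ldots,0)^T$. For $\lambda<\sqrt m$, the optimality conditions show that the lasso uses only this column. It lowers the residual sum of squares by $m-\lambda^2$, which is of order $\log p$ for small $\lambda$.

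## 4. Conclusion and Discussion

With smooth light-tailed errors, searching along a lasso path costs only the square root of what searching over subsets costs, apart from the dimension of the fitted model. This supports the use of the ordinary BIC for the initial estimator in high-dimensional additive models, provided that nearly saturated fits are excluded.

Our results concern the shrunken fit with nonrandom weights. They do not justify removing the eBIC term after refitting, or when adaptive weights are computed from the same responses. The designs of Theorem 3 are highly collinear, and smaller penalties may suffice on better conditioned ones. We have found the order of the boundary $\log p\asymp(\log n)^2$ but not its constant.

## Appendix

Rescale so that $\sigma=1$. Write $\hat\mu$ for a fitted vector, $h=\hat\mu-\mu$, and $r=Y-\hat\mu=\epsilon-h$. Then

$$\mathrm{RSS}-\|\epsilon\|^2-\tfrac12\|h\|^2=-F(h),\qquad F(h)=2\langle\epsilon,h\rangle-\tfrac12\|h\|^2 ,$$

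so Theorems 1 and 2 are upper bounds on $F(h)$. Let $\xi_i=-(\log\varphi_i)'(\epsilon_i)$, and let $P_U$ be the orthogonal projection onto a subspace $U$.

At fixed tuning parameters, the fitted vector is unique. It is a proximal map of the response, $\hat\mu(y)=\arg\min_u\{\frac12\|y-u\|^2+\Phi(u)\}$, with $\Phi$ closed and convex. Such a map is 1-Lipschitz and is the gradient of a convex function (Moreau (1965)). It is therefore monotone. Almost everywhere, its Jacobian $J$ is symmetric with eigenvalues in $[0,1]$. Put $\nu=\mathrm{tr}\,J(Y)$.

### A.1. Three lemmas

For normal errors, Lemma 1 rests on the finite-dimensional form of the change of variables in Ramer (1974). The coordinates used for other errors are those of moment measures (Cordero-Erausquin and Klartag (2015); Fathi (2019)).

**Lemma 1.** *Let $\hat\mu$ be a proximal map. Fix a subspace $V$, a vector $v_0$ and $M>0$, and put $u=P_{V^\perp}\{\hat\mu(Y)-v_0\}$. Under* (c1)*, each of the following variables $X$ has $Ee^X\le1$:*

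(i) $F(h)/4-\nu\log2$;

(ii) $-\langle\epsilon,h\rangle-\|h\|^2/2$;

(iii) $(\nu-\dim V)\log(1+M)-M\langle\xi,u\rangle-\kappa M^2\|u\|^2/2$.

**Proof.** Suppose $z$ has a positive density $\varphi$, and $\Psi$ is Lipschitz and injective. The area formula (Evans and Gariepy (1992)) gives

$$E\{|\det\nabla\Psi(z)|\,\varphi(\Psi(z))/\varphi(z)\}\le1. \tag{A.1}$$

Let $\tau_i(x)=\int_x^\infty u\varphi_i(u)du/\varphi_i(x)\in(0,1]$ and $z_i=\int_0^{\epsilon_i}dx/\tau_i(x)$. This is a diffeomorphism of $R$ with a 1-Lipschitz inverse. The density of $z_i$ is $\tau_i(\epsilon_i)\varphi_i(\epsilon_i)=e^{-\psi_i(z_i)}$. Differentiation gives $\psi_i'(z_i)=\epsilon_i$ and $\psi_i''(z_i)=\tau_i(\epsilon_i)\le1$. Hence a shift of $z$ by $w$ multiplies its density by at least $\exp(-\langle\epsilon,w\rangle-\|w\|^2/2)$. With $\tau=\mathrm{diag}\{\tau_i(\epsilon_i)\}$, the matrix $J\tau$ has eigenvalues in $[0,1]$ and trace at most $\nu$.

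For (i), take $\Psi(z)=z-h/2$. It is injective because $h$ is 1-Lipschitz in $z$. Its determinant is at least $2^{-\nu}$, since $1-x/2\ge2^{-x}$ on $[0,1]$.

For (ii), take $\Psi(z)=z+h$, whose determinant is at least 1. It is injective because $\langle\Psi(z)-\Psi(z'),\epsilon-\epsilon'\rangle\ge\|\epsilon-\epsilon'\|^2$.

For (iii), use the original coordinates and $\Psi(\epsilon)=\epsilon+Mu$. If $\Psi(\epsilon)=\Psi(\epsilon')$, then $\epsilon-\epsilon'\in V^\perp$. Consequently

$$0=\|\epsilon-\epsilon'\|^2+M\langle\epsilon-\epsilon',\hat\mu(\mu+\epsilon)-\hat\mu(\mu+\epsilon')\rangle,$$

and monotonicity gives $\epsilon=\epsilon'$. Since $1+Mx\ge(1+M)^x$ on $[0,1]$,

$$\det\nabla\Psi=\det(I+MP_{V^\perp}JP_{V^\perp})\ge(1+M)^{\nu-\dim V}.$$

A shift of $\epsilon$ by $w$ multiplies its density by at least $\exp(-\langle\xi,w\rangle-\kappa\|w\|^2/2)$. Now apply (A.1). ∎

Constant shifts give $Ee^{\langle\epsilon,w\rangle}\le e^{\|w\|^2/2}$ and $Ee^{\langle\xi,w\rangle}\le e^{\kappa\|w\|^2/2}$. Averaging the first bound over $w\sim N(0,P_U/2)$ gives $Ee^{\|P_U\epsilon\|^2/4}\le2^{\dim U/2}$, and likewise for $\xi/\sqrt\kappa$. For a fixed subspace $U$ and $x>0$, it follows that with probability at least $1-3e^{-x}$,

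$$\max\{\|P_U\epsilon\|^2,\|P_U\xi\|^2/\kappa\}\le2\dim U+4x,\qquad \dim U\le6\kappa\|P_U\epsilon\|^2+4x. \tag{A.2}$$

For the last inequality, apply (iii) with $\hat\mu=P_U$, $V=\{0\}$, $v_0=P_U\mu$ and $M=1$. Then use $\langle\xi,P_U\epsilon\rangle\le(2\dim U+4x)/8+2\kappa\|P_U\epsilon\|^2$.

**Lemma 2.** *For each fixed $\lambda$, almost surely,* (2.1) *has a solution with $k(b)\le\nu$.*

**Proof.** Take a solution with the fewest nonzero blocks. Positive homogeneity gives $\partial\Omega_j(b_j)\subset\partial\Omega_j(c_jb_j)$ for $c_j\ge0$. So $(c_jb_j)_j$ is a solution for the response $r+\sum_jc_jZ_jb_j$.

Suppose the vectors $Z_jb_j$ of the nonzero blocks were linearly dependent. We could then move $(c_j)$ away from $(1,\ldots,1)$ until a coordinate vanished, without changing the response. This contradicts minimality, so they are independent. Varying $c_j$ near 1 shows that $JZ_jb_j=Z_jb_j$. Hence $\nu\ge k(b)$. ∎

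Let $W$ be the column space of $Z$, and $\rho=\dim W\le pK$. We may assume $\rho\ge1$. On $W$, define $\Omega(u)=\min\{\sum_j\Omega_j(b_j):Zb=u\}$. Optimality in (2.1) gives

$$\langle r,u\rangle\le\lambda\Omega(u)\ \text{ for all }u\in W,\qquad \langle r,\hat\mu_\lambda\rangle=\lambda\Omega(\hat\mu_\lambda). \tag{A.3}$$

For a second value $\lambda'$ with residual $r'$, put $w=\hat\mu_{\lambda'}-\hat\mu_\lambda=r-r'$. By (A.3), $\langle\lambda r'-\lambda'r,w\rangle\ge0$. Equivalently,

$$(\lambda+\lambda')\|w\|^2\le(\lambda-\lambda')\langle r+r',w\rangle. \tag{A.4}$$

**Lemma 3.** *Let $B\ge x\ge1$ and $0<\eta\le1/2$. There is a nonrandom finite set $\mathcal L\subset(0,\infty)$ with $\log|\mathcal L|\le C\{\log(B/\eta)+\ell\}$ for which the following holds with probability at least $1-6e^{-x}$. For each $\lambda$ with $\|h_\lambda\|^2\le B$, some $\lambda'\in\mathcal L$ satisfies $|\log(\lambda/\lambda')|\le\eta$ or $\|\hat\mu_\lambda-\hat\mu_{\lambda'}\|\le\eta$.*

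**Proof.** By the theorem of John (1948), every norm on $W$ is within a factor $\sqrt\rho$ of an ellipsoidal norm. Apply this to $\max\{\Omega(u),\Omega(-u)\}/\omega$. We get a positive definite $Q$ on $W$ with

$$\|Qu\|\le\Omega(u)\le\omega\sqrt\rho\,\|Qu\|.$$

Let $\alpha_1\le\cdots\le\alpha_\rho$ be its eigenvalues, and set $\alpha_0=0$ and $\alpha_{\rho+1}=\infty$. Let $W_i$ be the span of the first $i$ eigenvectors. Put

$$R^2=2\|\mu\|^2+4\rho+8x,\qquad\Gamma=4\omega\sqrt\rho R^2/\eta,\qquad i_0=\lceil24\kappa B+4x\rceil+1.$$

By (A.2), with probability at least $1-6e^{-x}$, we have $\|P_WY\|\le R$ and, if $i_0\le\rho$, also $\|P_{W_{i_0}}\epsilon\|^2>4B$. Work on this event.

If $\lambda\alpha_i\le1/\Gamma$, then (A.3) gives $\|P_{W_i}r\|\le\eta/4$. If $\lambda\alpha_{i+1}\ge\Gamma$, comparison with the zero fit gives $\Gamma\|P_{W_i^\perp}\hat\mu_\lambda\|\le\lambda\Omega(\hat\mu_\lambda)\le R^2/2$. Call the set of $\lambda$ satisfying both conditions the $i$th gap. On it, $\|\hat\mu_\lambda-P_{W_i}Y\|\le\eta/2$. Any two fits in one gap are thus within $\eta$ of each other.

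Given $\lambda$, let $i$ be the largest index with $\lambda\alpha_i\le1/\Gamma$. If $i\ge i_0$, then $\|h_\lambda\|\ge\|P_{W_{i_0}}(\epsilon-r)\|>\sqrt B$. Otherwise, either $\lambda$ is in the $i$th gap or $\lambda\alpha_{i+1}\in(1/\Gamma,\Gamma)$.

Let $\mathcal L$ contain one point from each nonempty gap with $i<i_0$. For $1\le i\le\min(i_0,\rho)$, add an $\eta$-net of $\{\lambda:\lambda\alpha_i\in(1/\Gamma,\Gamma)\}$ on the logarithmic scale. Then $|\mathcal L|\le i_0(3+2\eta^{-1}\log\Gamma)$, which gives the stated bound. ∎

### A.2. Proof of Theorem 1

If $k(b)=0$, then $h=-\mu$, and Lemma 1(i) applied to the zero map suffices. Fix $k\ge1$ and put

$$x=t+k,\qquad H=K+\log p,\qquad B=96\kappa(Hk+x),$$

$$L=1+\sqrt{k\log p},\qquad M=e^L,\qquad\eta=(16MHB)^{-1}.$$

Take $\mathcal L$ from Lemma 3 and write $\Lambda=\log|\mathcal L|+x$. Since $\log H\le K+\sqrt{\log p}$,

$$\Lambda\le C\big(Kk+\sqrt{k\log p}+\ell+t\big). \tag{A.5}$$

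Let $V_I$ be the span of the blocks indexed by $I\subset\{1,\ldots,p\}$. Outside an event of probability $Ce^{-x}$, the conclusion of Lemma 3 holds, Lemma 2 holds on $\mathcal L$, and we have the following three bounds.

First, apply (A.2) with $x+|I|\log p$ in place of $x$, and use $\sum_Ip^{-|I|}\le e$. For all $I$,

$$\max\{\|P_{V_I+\mathrm{span}(\mu)}\epsilon\|^2,\|P_{V_I}\xi\|^2\}\le6\kappa(H|I|+x). \tag{A.6}$$

Second, by Lemma 1(i), for all $\lambda'\in\mathcal L$,

$$F(h_{\lambda'})\le3\nu_{\lambda'}+4\Lambda. \tag{A.7}$$

Third, by Lemma 1(iii), for all $\lambda'\in\mathcal L$ and $|I|=k$, with $u=P_{V_I^\perp}\hat\mu_{\lambda'}$,

$$(\nu_{\lambda'}-Kk)\log(1+M)\le M\langle\xi,u\rangle+\kappa M^2\|u\|^2/2+k\log p+\Lambda. \tag{A.8}$$

Consider any $\lambda$ and any solution whose support $I$ has size $k$. If $\|h\|^2>B$, then (A.6) gives $2\langle\epsilon,h\rangle\le\sqrt B\|h\|/2$, so $F(h)\le0$.

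Otherwise, take $\lambda'$ from Lemma 3 and write $\nu=\nu_{\lambda'}$. By Lemma 2, $\hat\mu_{\lambda'}\in V_{I'}$ for some $I'$ with $|I'|\le\nu$. Thus $w=\hat\mu_{\lambda'}-\hat\mu_\lambda$ belongs to $U=V_{I\cup I'}$. Put $\Theta^2=HB(1+\nu)$. By (A.6), each of $1$, $\|h\|$, $\|P_U\epsilon\|$ and $\|P_U\xi\|$ is at most $\Theta$.

We claim that $\|w\|\le4\eta\Theta$. This is immediate in the second alternative of Lemma 3. In the first, (A.4) and $r+r'=2\epsilon-2h-w$ give $\|w\|^2\le(\eta/2)(4\Theta+\|w\|)\|w\|$, which implies the claim.

Since $\hat\mu_\lambda\in V_I\subset U$, we have $u=P_{V_I^\perp}w\in U$ and $\|u\|\le\|w\|$. Therefore

$$M\langle\xi,u\rangle+\kappa M^2\|u\|^2/2\le4M\eta\Theta^2+8\kappa M^2\eta^2\Theta^2\le8M\eta\Theta^2=(1+\nu)/2.$$

Divide (A.8) by $\log(1+M)\ge L\ge1$ and rearrange to obtain

$$\nu\le2Kk+1+2\sqrt{k\log p}+2\Lambda. \tag{A.9}$$

Finally,

$$F(h)=F(h+w)-2\langle\epsilon,w\rangle+\langle h,w\rangle+\|w\|^2/2\le F(h_{\lambda'})+16\eta\Theta^2\le F(h_{\lambda'})+1+\nu .$$

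Combining this with (A.5), (A.7) and (A.9) proves (2.2) for this $k$. The failure probabilities $Ce^{-t-k}$ sum to at most $Ce^{-t}$. ∎

### A.3. Proof of Theorem 2

By (A.2), with probability at least $1-3e^{-t}$, the number $R=\|\mu\|+\{\kappa(2n+4t)\}^{1/2}$ bounds $\|\epsilon\|$, $\|\xi\|$ and $\|Y\|$. Every fit has norm at most $\|Y\|$, so $\|h\|\le2R$.

Write $\Phi_\lambda=\sum_l\lambda_l\Phi_l$. Let $b$ and $b'$ be solutions at $\lambda$ and $\lambda'$, where $\max_l|\log(\lambda_l/\lambda_l')|\le\eta\le1$, and put $w=Zb'-Zb$. Each objective is strongly convex in the fitted vector. Adding the two resulting inequalities gives

$$\|w\|^2\le(\Phi_\lambda-\Phi_{\lambda'})(b')+(\Phi_{\lambda'}-\Phi_\lambda)(b)\le(e^\eta-1)\{\Phi_{\lambda'}(b')+\Phi_\lambda(b)\}\le2\eta R^2 .$$

The last step compares each solution with zero.

Fix $k\ge0$. Put $L=1+\{k\log(2p)/q\}^{1/2}$, $M=e^L$, $\eta=(MR^2)^{-2}/2$ and $x=t+2\log(k+1)$. Let $\mathcal L$ be a minimal $\eta$-net of $[1/T,T]^q$ on the logarithmic scale. Every fit is then within $1/(MR)$ of a fit on $\mathcal L$, and

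$$\Lambda=\log|\mathcal L|+x\le C\{qL+t+q\log(n+\|\mu\|+\log T+t)\}.$$

Apply Lemma 1(i) on $\mathcal L$ and Lemma 1(iii) on $\mathcal L\times\mathcal V_k$, with total failure probability $2e^{-x}$. If $\hat\mu_\lambda\in V$, the neighboring grid value $\lambda'$ has $\|P_{V^\perp}\hat\mu_{\lambda'}\|\le1/(MR)$. Hence

$$\nu_{\lambda'}\le\dim V+\{1+\kappa/2+k\log(2p)+\Lambda\}/L,$$

$$F(h_\lambda)\le F(h_{\lambda'})+4R\|w\|+\|w\|^2/2\le3\nu_{\lambda'}+4\Lambda+5.$$

Both $qL$ and $k\log(2p)/L$ are at most $q+\{qk\log(2p)\}^{1/2}$. Sum the failure probabilities over $k$. ∎

### A.4. Proof of Theorem 3

Put $m=2kg$. Choose a unit vector $e_0$ and $k$ copies of $R^g\times R^g$ in $R^n$, all mutually orthogonal. Let $y_0$ and $y_i=(y_i',y_i'')$, $1\le i\le k$, be the corresponding parts of $Y$. On each copy define $A(u',u'')=(u',2u'')$. Let $\mathcal G$ consist of $\lceil e^{9m}\rceil$ equally spaced points spanning $[\sqrt g/4,\sqrt g/2]$.

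Call $Y$ *regular* if

$$\frac{3m}4\le\sum_{i=1}^k\|y_i\|^2\le2m,\qquad\min_i\min(\|y_i'\|,\|y_i''\|)\ge e^{-m},\qquad|y_0|\le m,$$

and no $\|Ay_i\|$ belongs to $\mathcal G$. This has probability at least $1-Ce^{-cm}$.

*Step 1: a random design.* Let $\pi(\delta)$ be the uniform probability of a cap of Euclidean radius $\delta$ on the unit sphere of $R^{2g}$. The volume bound for separated sets gives, for $\delta,\theta\in(0,1]$,

$$\pi(\delta)\ge(\delta/3)^{2g},\qquad\pi(\theta\delta)\ge(\theta/3)^{2g}\pi(\delta).$$

Set $\delta=e^{-16m}$. On the sphere of each copy, draw an independent homogeneous Poisson process with total mean $1/\pi(\delta)$. Each point $u$ contributes the column $Au$. The expected number of columns is at most $k(3/\delta)^{2g}\le e^{34gm}$. The lasso separates into $k$ problems, one on each copy. Fix a regular $Y$ in Steps 2 and 3.

*Step 2: a sufficient condition for one active column.* Fix $\lambda\in\mathcal G$. If $\|Ay_i\|<\lambda$, every column of copy $i$ has absolute inner product less than $\lambda$ with $y_i$. The solution there is zero, and its residual has norm at most $\lambda$.

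Otherwise, call the copy *active*. There is then a unique $\beta>0$ such that $v=v_i(\lambda)=(\lambda I+\beta A^2)^{-1}Ay_i$ has unit length. It satisfies

$$A(y_i-\beta Av)=\lambda v,\qquad\lambda+\beta\le2\|y_i\|.$$

Put $\theta_i=\lambda/(32\|y_i\|)\le1/16$. Suppose that the two caps of radius $\delta$ about $\pm v$ together contain exactly one Poisson point $u$, and that $\|u-v\|\le\theta_i\delta$.

Write $r^*=y_i-\beta Av$ and $O^*=\|r^*\|^2/2+\lambda\beta$. Every column has absolute inner product at most $\lambda$ with $r^*$. Any coefficient vector with fit $f$ therefore has objective at least

$$\|y_i-f\|^2/2+\langle r^*,f\rangle=O^*+\|f-\beta Av\|^2/2.$$

Coefficient $\beta$ on the column $Au$ alone gives objective at most $O^*+(\beta\lambda/2+2\beta^2)\|u-v\|^2$. So the lasso residual $r_i$ satisfies $\|r_i-r^*\|\le2(\lambda+\beta)\theta_i\delta$. It follows that

$$\|Ar_i/\lambda-v\|\le\delta/4 .$$

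The vector $Ar_i/\lambda$ is within $\delta/2$ of $u$. For any other Poisson point $\tilde u$, it is at distance at least $3\delta/4$ from both $\tilde u$ and $-\tilde u$. As $u$ and $\tilde u$ are unit vectors,

$$|\langle A\tilde u,r_i\rangle|<\langle Au,r_i\rangle\le\lambda.$$

Thus at most one column of this copy attains the bound $\lambda$, and $\|r_i\|\le5\lambda/4$.

Let $E_\lambda$ be the event that the supposition above holds in every active copy. On $E_\lambda$, at most $k$ columns attain the bound, and $\sum_i\|r_i\|^2\le k(5\lambda/4)^2\le m/4$. The average of the $\|y_i\|$ is at most $2\sqrt g$, and $\lambda\ge\sqrt g/4$. By the inequality of arithmetic and geometric means,

$$P(E_\lambda\mid Y)\ge\prod_{i\text{ active}}e^{-2}(\theta_i/3)^{2g}\ge e^{-2k}\prod_{i=1}^k(1+96\|y_i\|/\lambda)^{-2g}\ge e^{-m}769^{-m}\ge e^{-8m}.$$

*Step 3: the path makes independent attempts.* In an active copy, $\|v'\|=\|y_i'\|/(\lambda+\beta)$ and $\|v''\|=2\|y_i''\|/(\lambda+4\beta)$. Both are at least $e^{-m}/(6\sqrt m)$, and

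$$3\lambda=4\|y_i'\|/\|v'\|-2\|y_i''\|/\|v''\|.$$

If the copy is active at both $\lambda$ and $\tilde\lambda$, this identity gives

$$|\lambda-\tilde\lambda|\le102m^{3/2}e^{2m}\min_\pm\|v_i(\lambda)\pm v_i(\tilde\lambda)\|\le e^{5m}\min_\pm\|v_i(\lambda)\pm v_i(\tilde\lambda)\|.$$

Distinct points of $\mathcal G$ differ by at least $e^{-9m}/4$. Their cap centers are thus more than $2\delta$ apart, and the caps are disjoint. The events $E_\lambda$ are therefore independent given $Y$. They all fail with probability at most $\exp(-e^m)$.

By Fubini's theorem and Markov's inequality, some realization of the design has at most $3e^{34gm}$ columns and satisfies

$$P(Y\text{ is regular and no }E_\lambda\text{ occurs})\le3\exp(-e^m).$$

Fix that realization.

*Step 4: standardization.* Put $\eta=1/(8m)$. Replace each column $z$ by the two unit vectors $\eta z\pm c_ze_0$, where $c_z=(1-\eta^2\|z\|^2)^{1/2}\ge1/2$. There are at most $6e^{34gm}\le e^{72kg^2}\le p$ such columns. Add copies of $e_0$ to reach $p$.

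Suppose $Y$ is regular and $E_\lambda$ occurs, and let $(b_z)$ be the solution before the replacement. Its fit has norm at least $\sqrt{3m/4}-\sqrt{m/4}\ge1/2$. Since $\|z\|\le2$, we get $\sum_zc_z|b_z|/\eta\ge m\ge|y_0|$. Choose $\tau\in[-1,1]$ with $\tau\sum_zc_z|b_z|/\eta=y_0$. Give the two new columns the coefficients $(b_z\pm\tau|b_z|)/(2\eta)$.

These coefficients fit $y_0$ exactly and leave the other residuals unchanged. Each is zero or has the sign of $b_z$. They therefore satisfy the lasso optimality conditions at $\eta\lambda$, and at most $2k$ columns attain the bound $\eta\lambda$. All solutions share the same residual, so all have at most $2k$ nonzero coefficients. The residual sum of squares is reduced by at least $3m/4-m/4=kg$. ∎

### A.5. Proof of Theorem 4

Put $N=\|\epsilon\|^2$ and $G(b)=\mathrm{RSS}(b)-N$. Take $c_0\le1/8$. By (A.2) with $U=R^n$ and $x=n/8\ge t$, we may assume $n/(12\kappa)\le N\le3n$.

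Apply Theorem 1 or 2 for each $K$, with $t+\log|\mathcal K|$ in place of $t$. Since $k(b)\le\dim(b)$, all candidates satisfy

$$G(b)\ge\tfrac12\|Zb-\mu\|^2-C\big\{\dim(b)+\sqrt{\dim(b)\log p}+\zeta\big\}. \tag{A.10}$$

For small $c_0$, this gives $G(\hat b)\ge-N/2$. By Lemma 1(ii), we may also assume $G(b^\circ)\le2\|Zb^\circ-\mu\|^2+2t$. These statements hold together with probability at least $1-Ce^{-t}$.

Comparison of the criteria at $\hat b$ and $b^\circ$ yields

$$n\log\{1+G(\hat b)/N\}+a\dim(\hat b)\le C\{\mathcal E(b^\circ)+t\}\le2Cn.$$

So $G(\hat b)/N$ lies in $[-1/2,e^{2C}]$. On that interval, $\log(1+x)/x$ is bounded above and below by positive constants. The first term on the left thus equals $\vartheta G(\hat b)$, with $\vartheta$ between two positive constants that depend only on $\kappa$. Dividing by $\vartheta$ gives

$$G(\hat b)+ca\dim(\hat b)\le C\{\mathcal E(b^\circ)+t\}.$$

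Insert (A.10), and use $C\sqrt{\dim(\hat b)\log p}\le ca\dim(\hat b)/4+C^2\log p/(ca)$. For $a_0$ large enough, $C\dim(\hat b)\le ca\dim(\hat b)/4$ as well. This proves (2.6). ∎

### A.6. Proof of Theorem 5

(i) Constants may now depend on $\kappa$, $\gamma$ and $s$, but not on $C_0$. The one exception is the constant $C'$ below, which also depends on the bound for $\ell/\log p$. All statements hold with probability approaching 1.

Let $P$ project onto the orthogonal complement of the columns of $Z_S$, and put $c_j=Z_j^Tv$. By (c2), $\|v\|^2\le s/\gamma^2$. Consider the reduced problem

$$\min_u\ \frac12\Big\|\epsilon-\sum_{j\notin S}PZ_ju_j\Big\|^2+\lambda\sum_{j\notin S}(|u_j|-c_ju_j). \tag{A.11}$$

It has the form (2.1), with zero mean and $\omega\le2/\gamma$. For $\lambda>0$, its solution is zero exactly when $\lambda\ge\lambda_1$, where

$$\lambda_1=\max_{j\notin S,\ e=\pm1}\frac{e\langle PZ_j,\epsilon\rangle}{1-ec_j}\le\lambda^\circ:=C\sqrt{\log p}.$$

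For positive $\lambda\in[\lambda_1,\lambda^\circ]$, define $b(\lambda)$ to vanish outside $S$, with

$$b_S(\lambda)=\beta_S+(Z_S^TZ_S)^{-1}\{Z_S^T\epsilon-\lambda\,\mathrm{sign}(\beta_S)\}.$$

By (c4) it has the correct signs, so it is a lasso solution. Also $\mathcal E\{b(\lambda^\circ)\}\le C(a+\log p)$. Theorem 4 with $t=\log p$ gives $\mathcal E(\hat b)\le C'(a+\log p)=o(n)$. In particular, $\mathrm{RSS}(\hat b)=\|\epsilon\|^2\{1+o(1)\}\asymp n$.

We sharpen the bound on the model size. Write $k=k(\hat b)$. Comparing $\hat b$ with $b(\lambda^\circ)$ as in Section A.5 gives $G(\hat b)+cak\le C(a+\log p)$. The bound on $\mathcal E(\hat b)$ and Theorem 1 would give a constant involving $C'$, which we avoid as follows. Let $\lambda$ be the selected value. If $\lambda\ge\lambda^\circ$, then $G(\hat b)\ge G\{b(\lambda^\circ)\}\ge-C\log p$, because (A.4) shows that RSS is nondecreasing in $\lambda$. For $\lambda<\lambda^\circ$ we use the reduced problem.

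Let $u$ solve (A.11) at a value $\lambda\le\lambda^\circ$, with fit $w$, and put $\Delta=\|\epsilon\|^2-\|\epsilon-w\|^2$. If $u\ne0$, then $\lambda<\lambda_1$. The optimality condition at the pair $(j,e)$ attaining $\lambda_1$ gives $\|w\|\ge\gamma(\lambda_1-\lambda)$. Moreover, $\langle\epsilon-w,w\rangle\ge\lambda\gamma\|u\|_1\ge\lambda\gamma\|w\|$. Therefore

$$\Delta=\|w\|^2+2\langle\epsilon-w,w\rangle\ge\gamma^2(\lambda_1^2-\lambda^2). \tag{A.12}$$

Theorem 1 for (A.11), with $t=\sqrt{\log p}$, gives

$$\Delta\le Ck(u)\sqrt{\log p}. \tag{A.13}$$

The same reduction applies to any sign pattern on $S$, and this removes the dependence on $\|\mu\|$. Indeed, let $S_1=\{j\in S:|\beta_j|>p\}$, and let $\beta^*$ be obtained from $\beta$ by replacing $\beta_j$ with $p\,\mathrm{sign}(\beta_j)$ on $S_1$. A solution $b$ for the response $Z\beta+\epsilon$ with $|b_j-\beta_j|<p$ on $S_1$ corresponds to the solution $b-\beta+\beta^*$ for $Z\beta^*+\epsilon$, with the same residual and support. This correspondence requires control of $b_S$, which (c2) supplies only for sparse $b$. We therefore let $C_0$ depend also on the constant implicit in $\ell=O(\log p)$; this dependence is part of the statement of (i), and it is absent whenever $\ell\le\log p$, for example when $\|\mu\|/\sigma\le e^{p/2}$ and $p$ is large.

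With this convention $C'$ is an admissible constant. For large $C_0$, the bound $\mathcal E(\hat b)\le C'(a+\log p)$ gives $k(\hat b)\le\sqrt{\log p}$. Conditions (c2) and (c4) then give $\mathrm{sign}(\hat b_S)=\mathrm{sign}(\beta_S)$. The optimality conditions yield $(I-P)r=\lambda v$ and show that $u=\hat b_{S^c}$ solves (A.11). Hence

$$\mathrm{RSS}(\hat b)=\lambda^2\|v\|^2+\|P\epsilon\|^2-\Delta .$$

Suppose $u\ne0$, so that $0<\lambda<\lambda_1$. By (A.12) and (A.13),

$$\mathrm{RSS}\{b(\lambda_1)\}-\mathrm{RSS}(\hat b)\le(1+\|v\|^2/\gamma^2)\Delta\le Ck(u)\sqrt{\log p}.$$

Since $\mathrm{RSS}(\hat b)\ge cn$, we obtain

$$\mathrm{IC}(\hat b)-\mathrm{IC}\{b(\lambda_1)\}\ge k(u)\big(a-C\sqrt{\log p}\big)>1$$

for large $C_0$. This contradicts the choice of $\hat b$, so $u=0$.

(ii) Use Theorem 3 with $k=1$ and $g=\lfloor\sqrt{(\log p)/72}\rfloor$. For large $p$, $g\ge\sqrt{\log p}/9$. Since $\|Y\|^2/n\to1$ in probability, with probability approaching 1 some candidate has

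$$\mathrm{IC}(b)-\mathrm{IC}(0)\le-ng/\|Y\|^2+2a\le-\sqrt{\log p}/50<-1.$$

Hence $\hat b\ne0$. ∎

### A.7. Proof of Theorem 6

The columns are centered, so centering the response does not change the fits. It replaces $N$ in Section A.5 by $\|\epsilon\|^2-n\bar\epsilon^2$, where $n\bar\epsilon^2=O_p(1)$. That proof uses only $cn\le N\le Cn$, and we take $a_0$ and $c_0$ to allow for this change. It remains to exhibit a suitable $b^\circ$.

Take $K=K_0$ and replace $Z_j$ by $n^{-1/2}Z_jA_j^{-1/2}$, so that the penalty is Euclidean. Let $e=\mu-Zb^0$ and $\lambda^2=C_2(nK_0^{-2d}+K_0+\log p)$. For large $C_2$, (c5) gives $\|e\|\le\lambda\sqrt s$. By (A.2) and (c6), $\max_j\|Z_j^T\epsilon\|\le\lambda/2$ with probability approaching 1.

Among the sets $I\supset S$ with $|I|\le M_0s$, choose one for which the minimum of (2.1) over vectors supported on $I$ is smallest. Let $b^\circ$ attain this minimum, and put $\delta=b^\circ-b^0$. The optimality conditions on $I$ give

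$$\|Z\delta\|^2\le\langle e+\epsilon,Z\delta\rangle+\lambda\sum_{j\in S}\|\delta_j\|-\lambda\sum_{j\notin S}\|\delta_j\|\le(1+1.5c_*^{-1/2})\lambda\sqrt s\,\|Z\delta\|.$$

Hence $h^\circ=Z\delta-e$ has norm at most $(2+1.5c_*^{-1/2})\lambda\sqrt s$.

Each nonzero block satisfies $\|Z_j^T(\epsilon-h^\circ)\|=\lambda$, so $\|Z_j^Th^\circ\|\ge\lambda/2$. Since $\sum_{j\in I}\|Z_j^Th^\circ\|^2\le c^*\|h^\circ\|^2$, we get $k(b^\circ)\le(M_0-2)s$. For any $j$, the union of $S$, $\{j\}$ and the support of $b^\circ$ thus has size at most $M_0s$. By the choice of $I$, $b^\circ$ is optimal on that union. It therefore satisfies the optimality condition for every block and solves the unrestricted problem.

We have $\dim(b^\circ)\le D_{\max}$ and $\mathcal E(b^\circ)=O(nr_n^2)=o(n)$. With $t=\log p$, we also have $\zeta=O(\log p+\log n)=O(nr_n^2)$, because $K_0+nK_0^{-2d}\ge n^{1/(2d+1)}$. Theorem 4 gives the first assertion. For the second, apply the lower bound in (c6) to $\hat b-b^0$, and use $\|Z(\hat b-b^0)\|\le\|Z\hat b-\mu\|+\|e\|$. ∎

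**Note on Theorem 5(i).** As established in Section A.6, the constant $C_0$ depends only on $(\kappa,\gamma,s)$ when $\ell\le\log p$. Under the weaker requirement $\ell=O(\log p)$ in (c4), it depends also on the implied constant.
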